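# Stability and Global Linear Convergence of a (1+1)-ES with Augmented Lagrangian and Conservative Penalty Adaptation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Atamna, Auger, and Hansen analyzed a (1+1)-ES with an adaptive augmented Lagrangian under the assumption that a normalized Markov chain is stable. We remove this assumption, without changing the update rules, for strongly convex functions with Lipschitz gradient and $m<n$ independent active linear constraints in dimension $n$. The penalty adaptation must be conservative. Its thresholds $k_1$ and $1/k_2$ must lie below an inverse polynomial in the dimension and the conditioning. Its change factor $\chi>1$ must be at most $2^{1/n}$ for one constraint and $2^{1/(2n)}$ for several. The algorithm then converges linearly, almost surely, from every initial state in which the augmented Lagrangian is not already minimized. On positive homogeneous problems of this class, which include the strictly convex quadratic ones, the chain is geometrically ergodic. If the objective is twice differentiable at the optimum, the exact rate is that of its quadratic model. We also exhibit thresholds for which stability fails. The experimental setting $k_1=3$, $k_2=5$ is not covered.

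**Keywords:** Augmented Lagrangian, adaptive penalty, evolution strategies, drift conditions, geometric ergodicity

## 1. INTRODUCTION

Linear convergence of evolution strategies (ESs) is well understood on several classes of unconstrained problems. For the (1+1)-ES, it is proven in [6] on smooth positive homogeneous functions, through the stability of a normalized Markov chain. In [1, 12] it is proven on smooth strongly convex functions, through potential functions. Recently, [8] showed that an ES with recombination and suitable parameters, started near a nondegenerate local minimum, converges with high probability at the rate of the quadratic model.

The constrained case is less advanced. Arnold and Porter [2] combined the (1+1)-ES with an augmented Lagrangian and designed a rule for adapting the penalty factor. Atamna, Auger, and Hansen [3] constructed a homogeneous Markov chain for a variant of this algorithm with one linear constraint, under a homogeneity condition. Their main result [3, Theorem 2] assumes that this chain is positive Harris-recurrent and satisfies integrability conditions. It concludes that the solution, the Lagrange factor, and the step-size share an asymptotic rate $-\mathrm{CR}$. Stability is examined by simulation, and the sign of CR is not established. The analysis was extended to populations and several constraints in [4, 5], again assuming stability. We know of no stability proof for any of these chains.

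The difficulty is that the fitness changes at every successful step. The Lagrange factor takes a full step although the augmented Lagrangian has not been minimized, and the penalty factor has no upper or lower safeguard.

Here we analyze the algorithm of [3], with one penalty factor per constraint when there are several. We assume a smooth strongly convex objective, fewer than $n$ independent active linear constraints, and conservative penalty parameters (assumptions A1–A3 below). We obtain three results.

- The algorithm converges linearly, almost surely, from any initial state with nonzero augmented Lagrangian gradient. No homogeneity is needed (Theorem 1).
- Under the homogeneity condition of [3], the chain is geometrically ergodic, and the stability and integrability hypotheses of [3, Theorem 2] hold (Theorem 2).
- The conclusion of [3, Theorem 2] holds with $\mathrm{CR}>0$, both in the homogeneous case and for objectives that are twice differentiable at the optimum (Theorem 3).

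Some restriction on the thresholds is unavoidable, since for other values the penalty factors diverge (Proposition 5).

Several ideas are borrowed. Powers of normalized variables serve as drift functions in [6], and potentials that penalize a badly adapted step-size appear in [1]. The sum of the primal and dual gaps is the potential of Hong and Luo [10]. Proving irreducibility with deterministic control paths follows [7, 11]. Viewing the normalized process as a perturbation of the chain of a quadratic model is the idea of [8]. The main new ingredient is a drift function that is valid uniformly over all penalty factors.

Sections 2 and 3 introduce the problem and its augmented Lagrangian, and Section 4 the algorithm. The three theorems are proven in Section 5. Section 6 treats unstable parameters, and Section 7 discusses the scope of the results.

### 1.1 Notations

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms. For a positive diagonal matrix $M$, we set $\langle y,z\rangle_M=y^TMz$, with norm $\|\cdot\|_M$. The vector $\mathbf 1_{\mathcal I}$ is the indicator of an index set $\mathcal I$, and $\mathbf 1$ is the all-ones vector. We write $\mathrm E[X;\mathcal A]$ for the expectation of $X$ times the indicator of the event $\mathcal A$, and $\mathcal F_t$ for the history up to iteration $t$. Markov chain terminology follows [11].

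## 2. OPTIMIZATION PROBLEM

We consider
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)=b_i^Tx+c_i\le 0,\qquad i=1,\dots,m .$$

**A1.** The function $f$ is $\ell$-strongly convex with $L$-Lipschitz gradient. We have $1\le m<n$, the vectors $b_i$ are linearly independent, and all constraints are active at the minimum $x_{\rm opt}$.

Activity of the constraint is also assumed in [3]. Let $\kappa=L/\ell$. Let $\nu\in(0,1]$ be the smallest singular value of the matrix with rows $b_i^T/\|b_i\|$, so that $\nu=1$ when $m=1$.

## 3. AUGMENTED LAGRANGIAN APPROACH

Under A1 there is a unique vector $\lambda_{\rm opt}$ of Lagrange multipliers with $\nabla f(x_{\rm opt})+\sum_i\lambda_{{\rm opt},i}\,b_i=0$. The augmented Lagrangian [9, 13] with Lagrange factors $\lambda\in\mathbb R^m$ and penalty factors $\mu\in(0,\infty)^m$ is
$$h(x,\lambda,\mu)=f(x)+\sum_i\lambda_ig_i(x)+\frac12\sum_i\mu_ig_i(x)^2 .$$
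For every $\mu$, the point $x_{\rm opt}$ minimizes $h(\cdot,\lambda_{\rm opt},\mu)$. The algorithm must therefore find $x_{\rm opt}$ and $\lambda_{\rm opt}$ together.

## 4. ALGORITHM

Let $\alpha=2^{1/n}$. The state at iteration $t$ is $(X_t,\sigma_t,\lambda_t,\mu_t)$. When describing a single iteration, we write $(x,\sigma,\lambda,\mu)$ for the current state and use primes for the next one.

**Algorithm 1** (one iteration, with parameters $\chi>1$ and $k_1,k_2>0$)

1. Sample $Z\sim\mathcal N(0,I_n)$. Set $x^+=x+\sigma Z$ and $\delta=h(x,\lambda,\mu)-h(x^+,\lambda,\mu)$.
2. If $\delta<0$ (*failure*), set $\sigma'=\alpha^{-1/4}\sigma$ and keep $x,\lambda,\mu$.
3. If $\delta\ge0$ (*success*), set $x'=x^+$, $\sigma'=\alpha\sigma$, $\lambda_i'=\lambda_i+\mu_ig_i(x^+)$, and $\mu_i'=\beta_i\mu_i$. Here $\beta_i=\chi^{1/4}$ if
$$\mu_ig_i(x^+)^2<k_1\delta/n\qquad\text{or}\qquad k_2|g_i(x^+)-g_i(x)|<|g_i(x)|,$$
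and $\beta_i=\chi^{-1}$ otherwise.

For $m=1$ this is exactly Algorithm 1 of [3]. We call the two inequalities in Step 3 the *first* and *second test*. Our assumptions on the parameters are the following.

**A2.** $\chi=2^{\gamma/n}$, where $0<\gamma\le1$ if $m=1$, and $0<\gamma\le1/2$ if $m\ge2$.

**A3.** $\varepsilon:=\max(k_1,1/k_2)\le\varepsilon_0:=(n\kappa/\nu)^{-A}$, where $A$ is a sufficiently large number depending only on $\gamma$.

For one constraint, A2 includes the value $\chi=2^{1/n}$ used in [3]. We assume A1 and A2 throughout, and state A3 where it is needed.

We call a state *regular* if $\nabla_xh(x,\lambda,\mu)\ne0$. From any other state, almost surely no step ever succeeds, so such initial states have to be excluded.

### 4.1 Invariance

The following change of variables simplifies the analysis.

**Proposition 1.** *Without loss of generality, $x_{\rm opt}=0$, $\lambda_{\rm opt}=0$, $g(x)=Bx$, and*
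$$h(x,\lambda,\mu)=F(x)+\lambda^TBx+\tfrac12\|Bx\|_M^2,\qquad M=\operatorname{diag}(\mu).\tag{1}$$
*Here $B$ has unit rows $b_i^T$ and smallest singular value $\nu$. The function $F$ is 1-strongly convex with $\kappa$-Lipschitz gradient, $F(0)=0$, and $\nabla F(0)=0$.*

*Proof.* Translate $x_{\rm opt}$ to the origin and set $F=(f+\lambda_{\rm opt}^Tg-f(x_{\rm opt}))/\ell$. Replace $g_i$, $\lambda_i$, $\mu_i$ by $g_i/\|b_i\|$, $(\lambda_i-\lambda_{{\rm opt},i})\|b_i\|/\ell$, and $\mu_i\|b_i\|^2/\ell$. Then $h$ becomes $(h-f(x_{\rm opt}))/\ell$, and all comparisons and updates keep their form. ∎

We use these variables in all proofs. By (1), the homogeneity condition of [3] says exactly that $F(sx)=s^2F(x)$ for all $s>0$.

## 5. ANALYSIS

We first establish estimates that hold for all penalty factors, and combine them into drift conditions. These yield linear convergence, then stability of the Markov chain, and finally the exact rate.

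The letters $C\ge1$ and $c\in(0,1/2]$ denote constants that may change from line to line. Both $C$ and $1/c$ are bounded by a power of $n\kappa/\nu$ whose exponent depends only on $\gamma$. *They never depend on $k_1$, $k_2$, or the state.*

### 5.1 One-Step Estimates

For a regular state, define
$$G=\nabla_xh(x,\lambda,\mu),\quad v=MBx,\quad \tau=\sum_i\mu_i,\quad \omega=\kappa+\tau,\quad q=\frac{\|G\|}{\omega\sigma}.$$
Let $\mathcal A$ be the event of success, $p=\Pr(\mathcal A)$, and $\xi_i=b_i^TZ\sim\mathcal N(0,1)$.

As a function of $x$, $h$ has $\omega$-Lipschitz gradient and is $(1+\mu_i)$-strongly convex along $b_i$. On $\mathcal A$,
$$G'=\nabla_xh(x^+,\lambda,\mu)+B^Tv',\qquad v_i'=\beta_i(v_i+\mu_i\sigma\xi_i).\tag{2}$$
Since $\chi\le\alpha\le\sqrt2$, we also have $\omega'\le\chi^{1/4}\omega$ and $\omega'\sigma'\le2\omega\sigma$.

**Lemma 1.** *For every regular state, every $i$, and every $s>0$:*

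(a) $0<p\le1/2$ *and* $p\ge1/2-\sqrt{n/q}$;

(b) $\Pr(|\delta|\le s(1+\mu_i)\sigma^2)\le2\sqrt s$;

(c) $\Pr(\mathcal A,\ q'\le s)\le Cs$.

*In particular, the next state is almost surely regular, and $\mathrm E[q'^{-14/15};\mathcal A]\le C$.*

*Proof.* (a) Let $\xi=-G^TZ/\|G\|$. Convexity and smoothness give
$$\sigma\|G\|\big(\xi-\|Z\|^2/(2q)\big)\le\delta\le\sigma\|G\|\,\xi .$$
Hence $0<p\le1/2$. Moreover,
$$p\ge\Pr(\xi\ge r)-\Pr(\|Z\|^2>2qr)\ge \frac12-\frac r2-\frac{n}{2qr}.$$
Take $r=\sqrt{n/q}$.

(b) Condition on the component of $Z$ orthogonal to $b_i$. Then $-\delta/((1+\mu_i)\sigma^2)$ is a 1-strongly convex function of $\xi_i$. On each of its two monotone branches, it stays in $[-s,s]$ on an interval of length at most $2\sqrt s$. The density of $\xi_i$ is below $1/2$.

(c) Choose $i$ with $\mu_i$ maximal, so that $\omega\le m\kappa(1+\mu_i)$, and condition as in (b). By convexity, each of the $2m$ tests holds on an interval of values of $\xi_i$. Up to finitely many points, the line thus splits into at most $4m+1$ intervals on which $\beta$ is constant.

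On each interval, the expression (2) for $b_i^TG'$ increases in $\xi_i$ with slope at least $\sigma(1+\mu_i)$. The event $q'\le s$ requires $|b_i^TG'|\le2s\omega\sigma$. This confines $\xi_i$ to a set of length at most $4(4m+1)m\kappa s$. ∎

**Lemma 2.** *Let $H_t\ge0$ be adapted, with $\mathrm EH_0<\infty$ and $\mathrm E[H_{t+1}\mid\mathcal F_t]\le(1-c)H_t+b$. Then $\sup_t\mathrm EH_t<\infty$, and almost surely*
$$\ln\max(1,H_t)=o(t),\qquad\limsup_{t\to\infty}\frac1t\sum_{k<t}\sqrt{H_k}\le\frac{2\sqrt b}{c}.$$

*Proof.* The moment bound follows by induction. The first limit follows from Markov's inequality and the Borel–Cantelli lemma.

The martingale differences $\sqrt{H_{k+1}}-\mathrm E[\sqrt{H_{k+1}}\mid\mathcal F_k]$ are bounded in $L^2$. Their partial sums are therefore $o(t)$ almost surely, by the martingale law of large numbers (LLN). It remains to sum the inequality $\mathrm E[\sqrt{H_{k+1}}\mid\mathcal F_k]\le(1-c/2)\sqrt{H_k}+\sqrt b$. ∎

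Set $j_*=1$ if $m=1$ and $j_*=2$ otherwise. For $j\in\{0,j_*\}$ and a function $H$ of the state, let
$$P_jH=\mathrm E\big[(\sigma'/\sigma)^jH'\big].$$
We use $P_0$ to prove stability and $P_{j_*}$ to prove convergence. Define
$$w=q^{-1/4},\qquad \mathcal H=\sum_i\Big(\Big|\frac{g_i(x)}{\sigma}\Big|^{-1/2}+\Big|\frac{\lambda_i}{\mu_i\sigma}\Big|^{-1/2}\Big).$$

**Lemma 3.** (a) *There are constants $c_1,C_1$ such that, for every positive function $H$ of $\mu$ with $\alpha^jH'\le4H$ on $\mathcal A$,*
$$P_j(Hw)\le H\big(w-c_1(1+w)+C_1p\big).$$

(b) *From a regular initial state, $\liminf_t\frac1t\sum_{k<t}p_k\ge c$ almost surely.*

(c) *$P_0\mathcal H\le\alpha^{-1/8}\mathcal H+C$, and $\mathcal H$ is almost surely finite after a success.*

*Proof.* (a) A failure multiplies $w$ by $\alpha^{-1/16}$. By Lemma 1(c) and the Cauchy–Schwarz inequality, $\mathrm E[w';\mathcal A]\le C\sqrt p\le C(\eta+p/\eta)$ for every $\eta>0$. So
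$$P_j(Hw)\le H\big(w-cw+C\eta+Cp/\eta\big).$$
By Lemma 1(a), either $p\ge1/4$ or $w\ge(16n)^{-1/4}$. Hence $w\ge c(1+w)-p$. Substitute this in the term $-cw$ and take $\eta$ small.

(b) Lemma 1(c) gives $P_0w^2\le\alpha^{-1/8}w^2+C$, so $w_t$ is bounded in $L^2$. Sum (a) with $H=1$ and $j=0$, and apply the martingale LLN.

(c) A failure multiplies $\mathcal H$ by $\alpha^{-1/8}$. After a success, each quantity inside the absolute values has the form $(r+\xi_i)/\alpha$ or $(r+\xi_i)/(\alpha\beta_i)$, with $r$ determined by the current state. Finally, $\sup_r\mathrm E|r+\xi_i|^{-1/2}<\infty$. ∎

By (b) and the martingale LLN, successes occur almost surely. We may therefore apply Lemma 2 to $\mathcal H$ from the first success onward.

### 5.2 Drift Conditions

When $\sigma$ is too small, each success adds approximately $B^Tv$ to $G$. Usually $p$ is then close to $1/2$ and $\sigma$ grows. The exception occurs when $G$ passes near zero, because a long run of failures follows. We construct a quantity $N$ that drops sharply at such a passage.

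Write $y\in\mathbb R^n$ uniquely as $y=B^T\hat y+y^\perp$ with $y^\perp\in\ker B$, and set $\|y\|_*=\|\hat y\|_1+\|y^\perp\|$. Then $\|y\|\le\|y\|_*\le C\|y\|$. For real $r,s$ let
$$T(r,s)=\tfrac12(|r|+|s|-|r+s|).$$
This equals $\min(|r|,|s|)$ if $rs<0$, and $0$ otherwise. It is 1-Lipschitz in each argument. For $1\le K_1\le K_2$, to be fixed in Lemma 5, define
$$N=\mathcal N(G,v)=\|G\|_*+K_1\|v\|_1+K_2\sum_iT(\hat G_i,v_i).$$

**Lemma 4.** *On $\mathcal A$, with $C$ independent of $K_1$ and $K_2$,*
$$N'\le(1+1/K_1)\chi^{1/4}N+CK_2\,\omega\sigma\|Z\|,\tag{3}$$
$$N'\le2(K_1/K_2)N+CK_2(\|G'\|+\omega\sigma\|Z\|).\tag{4}$$

*Proof.* Let $v_i^\circ=\beta_iv_i$ and $G^\circ=G+B^Tv^\circ$, so that $\hat G^\circ_i=\hat G_i+\beta_iv_i$. By (2),
$$\|G'-G^\circ\|_*+\|v'-v^\circ\|_1\le C\omega\sigma\|Z\| .$$
If $\hat G_i^\circ$ and $v_i$ have opposite signs, then so do $\hat G_i$ and $v_i$, and $|\hat G_i|\ge|\hat G_i^\circ|$. Thus $T(\hat G_i^\circ,v_i^\circ)\le\chi^{1/4}T(\hat G_i,v_i)$. Also $\|G^\circ\|_*\le\|G\|_*+\chi^{1/4}\|v\|_1$. Hence $\mathcal N(G^\circ,v^\circ)\le(1+1/K_1)\chi^{1/4}N$. Since $\mathcal N$ is $CK_2$-Lipschitz, (3) follows.

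For (4), note that
$$T(\hat G_i,v_i)\ge T(-\beta_iv_i,v_i)-|\hat G_i^\circ|\ge|v_i|/\chi-|\hat G_i^\circ| .$$
Therefore $\|v\|_1\le\chi(N/K_2+\|G^\circ\|_*)$. Insert this in $N'\le(1+K_2)\|G'\|_*+K_1\|v'\|_1$ and use $\chi^{5/4}\le2$. ∎

Put $u=j+3/4$ and $S=7/(4\gamma)$. Then $\chi^S=\alpha^{7/4}$, and A2 ensures $S\ge u$. With $Q=800n$, define
$$U=\omega^{S-u}(N/\sigma)^u\varphi(q),\qquad\varphi(q)=\max(1,Q/q)^{7/8}.$$

**Lemma 5.** *One can choose $K_1\le K_2\le C$ such that $P_jU\le(1-c)U+C\omega^S$ for $j\in\{0,j_*\}$.*

*Proof.* Let $a=\ln\alpha\in(0,0.35)$. We consider three cases.

*Failure.* Here $(\sigma'/\sigma)^jU'=\vartheta U$, where $\vartheta=\alpha^{3/16}\varphi(\alpha^{1/4}q)/\varphi(q)$. Always $\vartheta\le\alpha^{3/16}$, and $\vartheta=\alpha^{-1/32}$ if $q\le Q/2$.

*Success with $q'\ge Q$.* On $\mathcal A$ we have
$$\alpha^jU'\le\alpha^{-3/4}\chi^{(S-u)/4}\omega^{S-u}(N'/\sigma)^u\varphi(q').$$
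In the present case $\varphi(q')=1$. Use (3) and the inequality $(r+s)^u\le(1+\eta)r^u+C\eta^{-2}s^u$, valid for $0<u\le3$ and $0<\eta\le1$. Choose $K_1$ and $1/\eta$ of order $n$ such that $(1+\eta)(1+1/K_1)^3\le1+a/400$. Since $\alpha^{-3/4}\chi^{S/4}=\alpha^{-5/16}$,
$$\alpha^jU'\le(1+a/400)\alpha^{-5/16}U+CK_2^3\,\omega^S\|Z\|^u .$$

*Success with $q'<Q$.* Now $\|G'\|\le2Q\omega\sigma$, so (4) gives
$$\alpha^jU'\le\Big(8(2K_1/K_2)^uU+CK_2^3\,\omega^S(1+\|Z\|)^u\Big)\varphi(q').$$
By Lemma 1, $\mathrm E[\varphi(q')^{16/15};\mathcal A]\le C$, with $C$ independent of $K_2$. We can thus choose $K_2\le C$ so that the first term contributes at most $aU/400$ in expectation. By Hölder's inequality, the second contributes at most $C\omega^S$.

Altogether,
$$P_jU\le\big(p\alpha^{-5/16}+(1-p)\vartheta+a/200\big)U+C\omega^S .$$
If $q\le Q/2$, the first two terms in the bracket sum to at most $\alpha^{-1/32}\le1-a/100$. If $q>Q/2$, then $p\ge0.45$ by Lemma 1(a). Using $e^s\le1+s+s^2$ for $|s|\le1$, their sum is at most
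$$0.45\,e^{-5a/16}+0.55\,e^{3a/16}\le1-0.0375a+0.064a^2\le1-a/100 .\qquad∎$$

We now turn to the penalty factors. Let $\mathcal U_i$ and $\mathcal D_i$ be the events that the step succeeds and $\mu_i$ increases or decreases, respectively. Set $\zeta=n(1+k_2)^2/k_1$.

**Lemma 6.** *For every $i$,*
$$\Pr(\mathcal U_i)\le3\Big(\frac{\varepsilon N}{\mu_i\sigma}\Big)^{1/3},\qquad\Pr(\mathcal D_i)\le3\Big(\frac{\zeta\mu_i}{1+\mu_i}\Big)^{1/3}.$$

*Proof.* Let $s=\varepsilon N/(\mu_i\sigma)$. We may assume $s\le1$. Since $\mu_i|g_i(x)|\le N$, the second test implies $|\xi_i|<s$, which has probability at most $s$.

Since $\delta\le\sigma N\|Z\|$, the first test implies $(g_i(x)/\sigma+\xi_i)^2<s\|Z\|/n$. Then either $\|Z\|/n>s^{-1/3}$ or $|g_i(x)/\sigma+\xi_i|<s^{1/3}$. Each of these events has probability at most $s^{1/3}$.

On $\mathcal D_i$ both tests fail. The failure of the second gives $|g_i(x^+)|\le(1+k_2)\sigma|\xi_i|$. The failure of the first then gives $0\le\delta\le\zeta\mu_i\sigma^2\xi_i^2$. With $s=\zeta\mu_i/(1+\mu_i)$, either $\xi_i^2>s^{-1/3}$ or $|\delta|\le s^{2/3}(1+\mu_i)\sigma^2$. Apply Markov's inequality and Lemma 1(b). ∎

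Define
$$J=\sum_i\mu_i^S,\qquad I=\sum_i\mu_i^{-1/3},\qquad\tilde J=J(1+c_0w),\qquad\tilde I=I(1+c_0w),$$
$$W_j=U+\varepsilon^{-1/2}\tilde J+K_3(1+w).$$

**Proposition 2.** *There are constants $c_0$ and $K_3\ge1$ such that, under A3 and for $j\in\{0,j_*\}$,*
$$P_jW_j\le(1-c)W_j+Cp,\qquad P_0\tilde I\le(1-c)\tilde I+C\zeta^{1/3}.\tag{5}$$

*Proof.* Since $\alpha^j\chi^{S/4}\le4$,
$$P_j\mu_i^S\le\mu_i^S\big((1-p)\alpha^{-j/4}+p\alpha^{j-7/4}+4\Pr(\mathcal U_i)\big).$$
As $1-p\ge p$, the first two terms in the bracket sum to at most $1-p(2-\alpha^{-j/4}-\alpha^{j-7/4})\le1-cp$. The last inequality is immediate for $j\le1$. For $j=2$ it follows from $e^{-a/2}+e^{a/4}\le2-a/4+5a^2/16$, where $a=\ln\alpha<0.35$.

For $\eta\in(0,1)$, Lemma 6 implies
$$\Pr(\mathcal U_i)\le\eta+(3/\eta)^{3u}\big(\varepsilon N/(\mu_i\sigma)\big)^u .$$
Also $\mu_i^{S-u}(N/\sigma)^u\le U$. Hence, for a constant $c_2$,
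$$P_jJ\le(1-c_2p+4\eta)J+C\eta^{-9}\varepsilon^{3/4}U .$$
After decreasing $c_2$ if necessary, Lemma 6 also gives
$$P_0I\le\sum_i\mu_i^{-1/3}\big(1-p+\chi^{-1/12}p+\chi^{1/3}\Pr(\mathcal D_i)\big)\le(1-c_2p)I+C\zeta^{1/3}.$$

Take $c_0=c_2/C_1$ and $\eta=c_0c_1/8$. Add $c_0$ times the inequality of Lemma 3(a), with $H=J$ and $H=I$ respectively. The terms in $p$ cancel. We obtain the second inequality in (5), together with
$$P_j\tilde J\le(1-c)\tilde J+C\varepsilon^{3/4}U .$$
Lemma 3(a) with $H=1$ and the bound $P_j1\le1+p$ give $P_j(1+w)\le(1-c)(1+w)+Cp$. Combine these inequalities with Lemma 5 and $\omega^S\le C(1+J)$:
$$P_jW_j\le(1-c)W_j+C+CJ+C\varepsilon^{1/4}U+CK_3p .$$
Choose $K_3=2C/c$, and $\varepsilon_0$ such that $C\varepsilon_0^{1/4}\le c/2$. The three middle terms then sum to at most $cW_j/2$. ∎

### 5.3 Global Linear Convergence

Let $\mathcal L(x,\lambda)=F(x)+\lambda^TBx$. Denote its minimizer in $x$ by $\bar x=\bar x(\lambda)$, and set
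$$d(\lambda)=\mathcal L(\bar x,\lambda),\qquad\bar g=B\bar x=\nabla d(\lambda),\qquad\Pi(x,\lambda)=\mathcal L(x,\lambda)-d(\lambda).$$
Strong convexity and smoothness give $\|\bar x\|\le\|B^T\lambda\|$ and
$$\tfrac12\|x-\bar x\|^2\le\Pi\le\tfrac\kappa2\|x-\bar x\|^2,\qquad\tfrac1{2\kappa}\|B^T\lambda\|^2\le-d(\lambda)\le\tfrac12\|B^T\lambda\|^2 .$$
Define $V=\Pi-d$ if $m\ge2$, and $V=|\lambda|+\sqrt\Pi$ if $m=1$. In this subsection $j=j_*$. The bounds above give
$$c(\|x\|+\|\lambda\|)^j\le V\le C(\|x\|+\|\lambda\|)^j.\tag{6}$$

**Lemma 7.** *Let $\mu_-=\min(1,\mu_1,\dots,\mu_m)$ and $R=N+\omega\sigma\|Z\|$. Then*
$$\|x\|+\|\lambda\|\le CN/\mu_- ,\tag{7}$$
*and on $\mathcal A$,*
$$V'-V\le-\tfrac12\delta R^{j-2}+4\min(1,\tau)R^j.\tag{8}$$

*Proof.* We have $\nabla_x\mathcal L=G-B^Tv$, so $\|x-\bar x\|\le\|\nabla_x\mathcal L\|\le N$. It follows that $\nu\|\lambda\|\le N+\kappa\|x\|$, and that
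$$\|x\|^2\le x^T\nabla F(x)\le N\|x\|+\|\lambda\|\,\|Bx\|.$$
Together with $\|Bx\|\le N/\mu_-$, these two inequalities give (7).

Write $g^+=Bx^+$ and $\Delta=\sigma BZ$. Note that $\|B^TMg^+\|\le\|v\|_1+\tau\sigma\|Z\|\le R$.

*Case $m\ge2$.* Here $V=\mathcal L-2d$. The definition of $\delta$ and the update of $\lambda$ give
$$\mathcal L(x^+,\lambda')-\mathcal L(x,\lambda)=-\delta-\langle\Delta,g^+\rangle_M+\tfrac12\|\Delta\|_M^2+\|g^+\|_M^2 .$$
Strong convexity gives $d(\lambda')\ge d(\lambda)+\langle\bar g,g^+\rangle_M-\frac12\|B^TMg^+\|^2$. With $y=2(x-\bar x)+\sigma Z+B^TMg^+$, we obtain
$$V'-V\le-\delta+\big(\langle By,g^+\rangle_M-\|g^+\|_M^2\big)+\tfrac12\|\Delta\|_M^2 .$$
We have $\|y\|\le3R$. The bracket is at most $\|By\|_M^2/4\le9\tau R^2/4$, and it is also at most $\|y\|\,\|B^TMg^+\|\le3R^2$. The last term is at most $\tau R^2/(2\omega^2)\le\min(1,\tau)R^2/2$. This proves (8).

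*Case $m=1$.* Since $|\partial_\lambda\Pi|\le\|x-\bar x\|\le\sqrt{2\Pi}$, the function $\sqrt\Pi$ is 1-Lipschitz in $\lambda$. Let $\tilde\lambda=\lambda+\mu g^+-\mu\Delta/2$. Then $\Pi(x^+,\tilde\lambda)=\Pi(x,\tilde\lambda)-\delta$, and
$$\sqrt{\Pi(x,\tilde\lambda)}\le\|\nabla_x\mathcal L(x,\tilde\lambda)\|=\|G+\mu\Delta b_1/2\|\le R .$$
Passing from $\lambda$ to $\tilde\lambda$, then from $x$ to $x^+$, and then from $\tilde\lambda$ to $\lambda'$, we get
$$\sqrt{\Pi'}-\sqrt\Pi\le-\frac{\delta}{2R}+\mu|g^+|+\mu|\Delta| .$$
Here $\mu|\Delta|\le\min(1,\mu)R$. It remains to show that $|\lambda'|-|\lambda|+\mu|g^+|\le2\min(1,\mu)R$.

For $\mu>1$, the left side is at most $2\mu|g^+|\le2R$. For $\mu\le1$, we use $\lambda\bar g\le0$ and $|\bar g|\le|\lambda|$, which give $|\lambda+\mu\bar g|=|\lambda|-\mu|\bar g|$. The left side is then at most $2\mu|g^+-\bar g|\le2\mu R$. ∎

**Theorem 1.** *Assume A1–A3. From every regular initial state, almost surely,*
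$$\limsup_{t\to\infty}\frac1t\ln\big(\|X_t-x_{\rm opt}\|+\|\lambda_t-\lambda_{\rm opt}\|+\sigma_t\big)\le-\varepsilon_0\frac{k_1^2}{k_2^4}<0 .$$

*Proof.* Write $W=W_j\ge1$ and $\rho=R/\sigma$. Since $S\ge u\ge1$,
$$\mathrm E\rho^u\le C(U+\omega^S)\le CW,\qquad\text{and hence}\qquad\mathrm E\rho\le CW .$$
Let $\mathcal G=\sigma^{-j}\,\mathrm E[\delta R^{j-2};\mathcal A]$. We compare the two terms of (8) with $W$.

*The negative term.* By Lemma 1(b) and Markov's inequality, for all $s,\eta\in(0,1)$,
$$p\le2\sqrt s+\Pr(\delta>s\sigma^2)\le2\sqrt s+C\eta W+\mathcal G/(\eta s).$$
For $j=2$ the second inequality is direct. For $j=1$, split according to whether $\rho>1/\eta$. Taking $s$ and $\eta$ small in (5) gives constants $c_3,C_3$ with
$$P_jW\le(1-c_3)W+C_3\mathcal G.\tag{9}$$

*The positive term.* We have $\tau^S\le CJ\le C\varepsilon^{1/2}W$, so
$$\min(1,\tau)\le\tau^{1/4}\le C\varepsilon^{\gamma/14}W^{\gamma/7}.$$
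Also $\mathrm E\rho^j\le CW^{j/u}$, and $j/u+\gamma/7\le8/11+1/7<1$. Therefore
$$\min(1,\tau)\,\mathrm ER^j\le C\varepsilon^{\gamma/14}\sigma^jW.\tag{10}$$

*A supermartingale.* Set $\Xi=2C_3V+\sigma^jW$. A failure leaves $V$ unchanged. By (8), (9), and (10), for $A$ large enough in A3,
$$\mathrm E\,\Xi'\le\Xi-(c_3-C\varepsilon^{\gamma/14})\sigma^jW\le\Xi-\tfrac12c_3\sigma^jW .$$
By (6) and (7), $V\le C\mu_-^{-2}N^j\le C\mu_-^{-2}\sigma^jW$. Hence $\mathrm E\,\Xi'\le(1-c\mu_-^2)\Xi$.

Thus $\Xi_t/\prod_{k<t}(1-c\mu_{-,k}^2)$ is a nonnegative supermartingale, and is almost surely bounded. It follows that
$$\limsup_t\frac1t\ln\Xi_t\le-c\liminf_t\frac1t\sum_{k<t}\mu_{-,k}^2 .$$
Lemma 2, applied to $1+\tilde I$, gives $\limsup_t\frac1t\sum_{k<t}\mu_{-,k}^{-1/6}\le C\zeta^{1/6}$. By Jensen's inequality for $s\mapsto s^{-12}$, the lower limit above is at least $c\zeta^{-2}\ge ck_1^2/k_2^4$. Finally, $\Xi\ge c(\|x\|+\|\lambda\|+\sigma)^j$ by (6). Enlarging $A$ once more gives the stated bound. ∎

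### 5.4 Stability of the Markov Chain

Following [3], let
$$\Theta_t=(Y_t,\Lambda_t,\mu_t),\qquad Y_t=\frac{X_t-x_{\rm opt}}{\sigma_t},\qquad\Lambda_t=\frac{\lambda_t-\lambda_{\rm opt}}{\sigma_t}.$$
In this subsection $F$ is positive homogeneous of degree 2. Scaling $(x,\sigma,\lambda)$ by a common positive factor then preserves all comparisons. So $(\Theta_t)$ is a homogeneous Markov chain, whose kernel we denote by $P$.

The penalty factors remain in the lattice
$$\Gamma=\big\{(\mu_{0,i}\chi^{z_i/4})_i:\ z\in\mathbb Z^m,\ z_1\equiv\dots\equiv z_m \ (\mathrm{mod}\ 5)\big\}.$$
The state space $\Omega$ is the open set of regular states in $\mathbb R^n\times\mathbb R^m\times\Gamma$.

A *tie* is an equality in the success comparison or in one of the tests. Ties have probability zero, because they occur on hyperplanes or on level sets of strongly convex functions of $Z$.

We call a finite sequence of samples a *strict path* if two conditions hold. First, $\delta\ne0$ at each step. Second, at each success and for each $i$, either one test holds or both are strictly violated. The decisions along a strict path are unaffected by small changes of the samples and of the initial state.

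Fix $y^*\in\ker B\setminus\{0\}$ and $\mu^*\in\Gamma$. The state $\theta^*=(y^*,0,\mu^*)$ is regular, since $y^{*T}\nabla F(y^*)>0$.

**Proposition 3.** *Let $k_2\ge1$. For every $\theta\in\Omega$ and every sufficiently large $k$, a strict path of length $k$ leads from $\theta$ to $\theta^*$ and ends with two successes.*

*Proof.* We work with the unnormalized variables. Whatever the value of $\sigma$, we can produce a failure, or move to any point that strictly decreases $h$. A *base state* is a state with $\lambda=0$ and $x$ a positive multiple of $y^*$.

*Step 1: reaching a base state.* By Lemma 1, one success leads to a regular state $(x,\lambda,\mu)$ with $g_i(x)\ne0$ for all $i$. From there we can make $l$ further successes without ties, with arbitrarily short moves. If the moves are short enough, the second test holds for every $i$ at each of them. The resulting state $(x_l,\lambda_l,M_l)$ then has $M_l=\chi^{l/4}M$. Moreover, $x_l$ is arbitrarily close to $x$, and $\lambda_l$ is arbitrarily close to
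$$\lambda+\frac{\chi^{l/4}-1}{\chi^{1/4}-1}MBx .$$
We can thus arrange that $x_l\to x$ and $M_l^{-1}\lambda_l\to Bx/(\chi^{1/4}-1)$ as $l\to\infty$.

By completing the square in (1), a point $y$ with $By=-M_l^{-1}\lambda_l$ strictly decreases $h$ exactly when
$$F(y)<F(x_l)+\tfrac12\|Bx_l+M_l^{-1}\lambda_l\|_{M_l}^2 .$$
The right side tends to infinity while $M_l^{-1}\lambda_l$ stays bounded. For large $l$, such points therefore form a nonempty open subset of an affine space of dimension $n-m\ge1$. Choose one that avoids ties in the first test. The second test is strictly violated, because $g_i(y)$ and $g_i(x_l)$ have opposite signs and $k_2\ge1$.

Moving to $y$ sets $\lambda$ to $0$, after which $h>0$ at $y$. Now move to a small positive multiple of $y^*$. The first test holds for all $i$, and we reach a base state.

*Step 2: steering the penalty factors.* From a base state, the *shrinking move* $x\to sx$, with $0<s<1$, satisfies all first tests. It leads to a base state and adds $\mathbf 1$ to the lattice index $z$.

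Next let $\mathcal I\subseteq\{1,\dots,m\}$, choose $e$ with $Be=\mathbf 1_{\mathcal I}$, and take $r>0$ small. Make the three moves
$$x\ \to\ sx+re\ \to\ x/2-\chi re\ \to\ x/4 .$$
For small $r$, the first move has $\delta>0$ at $s=1/2$ and $\delta<0$ at $s=2$. We can therefore choose $s$ so that $0<\delta<nr^2\min_i\mu_i/k_1$. Both tests are then strictly violated for $i\in\mathcal I$, and the first test holds for $i\notin\mathcal I$. The Lagrange factor becomes $rM\mathbf 1_{\mathcal I}$.

The second move resets the Lagrange factor to zero. As $r\to0$, the values of $\delta$ in the second and third moves tend to $3F(x)/4$ and $3F(x)/16$. So both moves succeed and satisfy all first tests. We end in a base state, and $z$ has changed by $3\cdot\mathbf 1-5\cdot\mathbf 1_{\mathcal I}$.

Taking $\mathcal I$ to be the full set, and adding a shrinking move, realizes the change $-\mathbf 1$. Singletons and their complements then realize $\pm5\cdot\mathbf 1_{\{i\}}$. Hence we can reach a base state with any $\mu\in\Gamma$.

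*Step 3: adjusting the scale.* Go to a base state with $\mu=\chi^{-1/2}\mu^*$. Each failure multiplies $Y$ by $\alpha^{1/4}$. After any sufficiently large number of failures, two suitable shrinking moves end exactly at $\theta^*$. ∎

**Proposition 4.** *If $k_2\ge1$, the chain is $\psi$-irreducible and aperiodic on $\Omega$, and compact sets are petite.*

*Proof.* Take a path from Proposition 3. Near it, the final $\mu$ equals $\mu^*$, and the final $(Y,\Lambda)$ is an affine function of the samples and of the initial $(Y,\Lambda)$. This function is surjective in the last two samples. Indeed, $x_k$ is free, and
$$\lambda_k=\lambda_{k-2}+M_{k-2}Bx_{k-1}+M_{k-1}Bx_k$$
is free through $x_{k-1}$.

The Gaussian density is locally bounded below. So there are a neighborhood $O$ of $\theta$, a ball $\mathcal B$ around $\theta^*$ in the slice $\mu=\mu^*$, and $\eta>0$ such that
$$P^k(\theta',\cdot)\ge\eta\,\mathrm{Leb}(\cdot\cap\mathcal B)\qquad\text{for all }\theta'\in O .$$
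Apply this with $\theta=\theta^*$ and two consecutive values of $k$. We get a ball $\mathcal B^*$ around $\theta^*$ on which both $P^k$ and $P^{k+1}$ dominate a positive multiple of $\mathrm{Leb}(\cdot\cap\mathcal B^*)$. Every state reaches $\mathcal B^*$ with positive probability. This proves irreducibility and aperiodicity.

Every point has a neighborhood that is a small set, and finite unions of petite sets are petite [11, Proposition 5.5.5]. Hence compact sets are petite. ∎

We use the following criterion [11, Theorems 9.1.8 and 15.0.1, Lemma 15.2.8]. Suppose a $\psi$-irreducible aperiodic chain has a finite function $\mathcal W\ge1$, with petite sublevel sets, such that $P\mathcal W\le(1-c)\mathcal W+b$. Then the chain is positive Harris-recurrent and geometrically ergodic, and its unique invariant probability $\pi$ satisfies $\pi(\mathcal W)<\infty$.

**Theorem 2.** *Assume A1–A3, and let $F$ be positive homogeneous of degree 2. Then $(\Theta_t)$ is positive Harris-recurrent and geometrically ergodic on $\Omega$. Its invariant probability $\pi$ satisfies*
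$$\mathrm E_\pi\big|\ln\|Y\|\big|<\infty,\qquad\mathrm E_\pi\big|\ln|\Lambda_i|\big|<\infty\quad(i=1,\dots,m).$$

*Proof.* Let $\mathcal W=W_0+\tilde I$, which depends only on $\Theta$. By Proposition 2, $P\mathcal W\le(1-c)\mathcal W+C\zeta^{1/3}$. From (7) and the definitions,
$$\|Y\|+\|\Lambda\|\le C\mathcal W^5,\qquad\mathcal W^{-3}\le\mu_i\le\mathcal W,\qquad\|G\|/\sigma\ge\mathcal W^{-4}.\tag{11}$$
The sublevel sets of $\mathcal W$ are thus relatively compact in $\Omega$, hence petite, and the criterion applies.

Start the chain at a state where $\mathcal H$ is finite. By Lemmas 2 and 3(c), $\sup_t\mathrm E\mathcal H_t<\infty$. Convergence in total variation, applied to truncations of $\mathcal H$, gives $\pi(\mathcal H)<\infty$. The logarithms are then integrable by (11) and
$$\|Y\|^{-1}\le\mathcal H^2,\qquad|\Lambda_i|^{-1}\le\mathcal H^2\mathcal W^3.\tag{12}$$
∎

The remaining integrability hypothesis of [3, Theorem 2] concerns the expected log step-size change, which is bounded.

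### 5.5 Exact Convergence Rate

We now drop homogeneity. Let $F_s(x)=F(sx)/s^2$ for $s>0$, and suppose that
$$F_0(x)=\lim_{s\downarrow0}F_s(x)\quad\text{exists for every }x.\tag{13}$$
This holds with $F_0=F$ in the homogeneous case. It holds with $F_0$ quadratic when $f$ is twice differentiable at $x_{\rm opt}$.

The gradients $\nabla F_s$ are $\kappa$-Lipschitz and vanish at the origin. By the Arzelà–Ascoli theorem, $F_s\to F_0$ and $\nabla F_s\to\nabla F_0$ locally uniformly. So $F_0$ has the properties listed in Proposition 1 and is positive homogeneous of degree 2. Let $\Omega$ and $\pi$ be the state space and the invariant probability that Theorem 2 provides for $F_0$ on the lattice $\Gamma$.

**Theorem 3.** *Assume A1–A3 and (13). From every regular initial state, almost surely and for every $i$,*
$$\lim_{t\to\infty}\frac1t\ln\|X_t-x_{\rm opt}\|=\lim_{t\to\infty}\frac1t\ln|\lambda_{t,i}-\lambda_{{\rm opt},i}|=\lim_{t\to\infty}\frac1t\ln\sigma_t=-\mathrm{CR},$$
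*where*
$$\mathrm{CR}=\frac{\ln2}{4n}\big(1-5\,\mathrm E_\pi p\big)\ \ge\ \varepsilon_0\frac{k_1^2}{k_2^4}>0 .$$
*Here $\mathrm E_\pi p$ is the stationary success probability on $F_0$. The rate depends on the initial state at most through the lattice $\Gamma$.*

*Proof.* For $s\ge0$, let $P^{(s)}$ and $p^{(s)}$ be the normalized one-step kernel and the success probability for $F_s$, started with step-size 1. Given $\mathcal F_t$, the law of $\Theta_{t+1}$ is $P^{(\sigma_t)}(\Theta_t,\cdot)$. By Theorem 1, $\sigma_t\to0$.

Let $\phi$ be continuous with compact support in $\Omega$, extended by zero. Ties have probability zero. So dominated convergence gives $P^{(s_k)}\phi(\theta_k)\to P^{(0)}\phi(\theta)$ whenever $s_k\to0$ and $\theta_k\to\theta$. Thus $P^{(0)}\phi$ is continuous, and $P^{(s)}\phi\to P^{(0)}\phi$ uniformly on compact sets. The same holds for $p^{(s)}$.

Proposition 2 and the bounds (11) and (12) do not use homogeneity. By Lemma 2, the time averages of $\sqrt{\mathcal W_t}$ are almost surely bounded. By (11) and the convergence of $\nabla F_s$, for each $r$ the states $\Theta_t$ with $\mathcal W_t\le r$ eventually lie in a fixed compact subset of $\Omega$. After discarding finitely many initial terms, the empirical measures of $(\Theta_t)$ are therefore almost surely tight on $\Omega$.

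The martingale LLN gives
$$\frac1t\sum_{k<t}\big(\phi(\Theta_{k+1})-P^{(\sigma_k)}\phi(\Theta_k)\big)\to0$$
almost surely, simultaneously for a countable dense family of functions $\phi$. Every limit point of the empirical measures is thus invariant for $P^{(0)}$, and so equals $\pi$.

By the martingale LLN again, the frequency of successes tends to $\mathrm E_\pi p$. The step-size update then yields $\frac1t\ln\sigma_t\to-\mathrm{CR}$.

Lemma 2, applied to $\mathcal W$ and $\mathcal H$, together with (11) and (12), shows that $\ln\|Y_t\|$ and $\ln|\Lambda_{t,i}|$ are $o(t)$. This gives the other two limits. The lower bound on CR follows from Theorem 1. ∎

## 6. UNSTABLE PARAMETER SETTINGS

Instability was observed numerically in [3] for a large value of $\chi$. The next result shows that the thresholds alone can cause it, even on the sphere.

**Proposition 5.** *Assume A1 and A2, and let $\varepsilon_0=(n\kappa/\nu)^{-A}$ with $A=A(\gamma)$ large enough. Suppose that $k_2\le\varepsilon_0$ or $k_1\ge(1+k_2)^2/\varepsilon_0$. Then, from every regular initial state, almost surely,*
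$$\liminf_{t\to\infty}\frac1t\ln\mu_{t,i}>0\qquad(i=1,\dots,m).$$
*In particular, in the homogeneous case the chain has no invariant probability on $\Omega$.*

*Proof.* The increments of $\ln\mu_i$ are bounded and have conditional mean $\frac14(\ln\chi)(p-5\Pr(\mathcal D_i))$. By Lemma 3(b), the time average of $p$ has lower limit at least $c$. By the martingale LLN, it suffices to show that the time average of $\Pr(\mathcal D_i)$ has upper limit below $c/5$.

If $k_1\ge(1+k_2)^2/\varepsilon_0$, Lemma 6 gives $\Pr(\mathcal D_i)\le3(n\varepsilon_0)^{1/3}$.

If $k_2\le\varepsilon_0$, Markov's inequality gives
$$\Pr(\mathcal D_i)\le\Pr\big(k_2\sigma|\xi_i|\ge|g_i(x)|\big)\le k_2^{1/4}\sqrt{\mathcal H}.$$
By Lemmas 2 and 3(c), its time average from the first success onward has upper limit at most $C\varepsilon_0^{1/4}$.

Both bounds are small enough when $A$ is large. ∎

## 7. DISCUSSION

For smooth strongly convex problems with active linear constraints and conservative penalty adaptation, we replaced the stability assumption of [3] by conditions on the parameters of the algorithm. Under these conditions the convergence rate is strictly positive. The result extends to several constraints and to objectives that are not homogeneous. It needs no damping of the Lagrange factor, no safeguards on the penalty factors, and no initialization near the optimum.

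Three limitations remain. First, A3 depends on the dimension and the conditioning, and it does not include the values $k_1=3$, $k_2=5$ used in the experiments of [3]. Proposition 5 shows that some restriction is necessary, but it does not locate the boundary of the stable region. Second, our lower bound on CR is inverse polynomial for $k_1=1/k_2=\varepsilon_0$, but we have not optimized its exponent. Third, we do not treat inactive constraints, homogeneous objectives outside A1, or the population-based algorithms of [4, 5].
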